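# Sharp Stability Guarantees for Non-convex Pairwise SGD with Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing stability bounds for non-convex pairwise stochastic gradient descent (SGD) grow with the number of iterations, even under gradient dominance, and assume bounded gradients or sub-Weibull noise. This paper determines the worst-case $\ell_1$ on-average model stability for smooth, gradient-dominated problems with step sizes proportional to $1/t$, assuming only a $p$-th moment of the gradient, $p\in(1,2]$. Firstly, we lower the known exponent of the iteration number and show that the bound saturates at a negative power of the sample size $n$. Secondly, we identify a critical tail index. Above it, heavy tails do not affect the rate. Below it they do, and pairwise SGD is polynomially less stable than pointwise SGD in the worst case. Finally, we treat every batch size up to $n$ and prove a lower bound that matches within a factor $n^{\varepsilon}$ at every iteration number.

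## 1 INTRODUCTION

In ranking, metric learning and AUC maximization, the loss depends on two examples at once. The empirical risk then has about $n^2$ terms, and it is usually minimized by SGD. For neural models this risk is non-convex, and the observed gradient noise can be heavy-tailed (Şimşekli et al., 2019). Algorithmic stability is a convenient way to study such problems because its bounds do not involve the dimension.

The paper *Learning Guarantees for Non-convex Pairwise SGD with Heavy Tails*, cited below as LG, develops this analysis for sub-Weibull noise. Its main stability bound after $T$ iterations is $\mathcal O(T^{1/4}(\log T)^{3/2}/n)$, under the gradient dominance or Polyak–Łojasiewicz (PL) condition. This bound diverges with $T$ although the iterates converge, and it has no matching lower bound. LG also leaves infinite-variance noise for future work. Our contributions address these three points.

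- *Sharp stability under gradient dominance.* For the step size of LG we obtain an exponent below $1/5$ in place of $1/4$, together with a bound that holds uniformly in $T$. We cover general step size constants, minibatches and infinite variance, and we prove that the resulting exponents are optimal.

- *The effect of heavy tails.* The exponents change at an explicit tail index $p_*$. For $p<p_*$ they also distinguish pairwise from pointwise learning. The reason is that resampling from $n$ gradients behaves like heavy-tailed sampling for about $n$ draws, whereas resampling from $n^2$ gradients does so for about $n^2$ draws.

We also derive generalization and excess risk bounds, and improve the stability bound of LG without the PL condition.

## 2 RELATED WORK

**Stability of non-convex SGD.** For bounded, Lipschitz, $\beta$-smooth losses and step sizes $c/(\beta t)$, Hardt et al. (2016) proved the bound $T^{c/(1+c)}/n$ by conditioning on the first use of the replaced example. Shen et al. (2019) and Lei et al. (2021) gave pairwise versions. Zhang et al. (2022) split the time of first use into geometric ranges. We use both ideas, and replace boundedness of the loss by an estimate of the distance that the iterates still travel. Minibatch bounds of the type $T^c/n$ appear in Nikolakakis et al. (2023) and Lei et al. (2023). Under the PL condition, Charles & Papailiopoulos (2018), Lei & Ying (2021) and Nguyen-Cung & Nguyen (2026) control the loss of approximate or exact empirical minimizers. Model stability is a different question, since two runs may reach distant minimizers.

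**SGD with heavy-tailed noise.** Chen et al. (2025) study the sub-Weibull pairwise setting through uniform model stability, and Tong et al. (2026) give high-probability risk bounds under PL conditions. For infinite variance, Wang et al. (2021) prove $L^p$ convergence rates for strongly convex problems; our $p$-th power Lyapunov function follows that approach. Raj et al. (2023) bound Wasserstein stability for heavy-tailed differential equations and evaluate models by Lipschitz surrogate losses. Chen et al. (2026) analyze clipped and normalized SGD under a $p$-th moment condition. We consider SGD without clipping or added noise.

## 3 PRELIMINARIES

### 3.1 NOTATIONS

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample. For an ordered pair $e=(i,j)$ with $i\ne j$, write $z_e=(z_i,z_j)$. For $w\in\mathbb R^d$, the population risk (assumed finite) and the empirical risk are
$$F(w)=\mathbb E f(w;z,z'),\qquad F_S(w)=\frac1{n(n-1)}\sum_e f(w;z_e).$$
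As in LG, $f$ need not be symmetric in $z,z'$. For a random vector $X$ we write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, where $\|\cdot\|$ is the Euclidean norm. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on the numbers $c,a,p$ introduced below.

### 3.2 DEFINITIONS

**Definition 3.1** (Pairwise minibatch SGD). *Fix $w_1$, $c>0$ and a batch size $1\le b\le n$. Draw ordered pairs $e_{t,l}$ independently and uniformly, and set*
$$w_{t+1}=w_t-\eta_tg_t,\qquad g_t=\frac1b\sum_{l=1}^b\nabla f(w_t;z_{e_{t,l}}),\qquad \eta_t=\frac c{\beta t}.$$

**Definition 3.2** ($\ell_1$ on-average model stability; Lei & Ying, 2020; LG). *Let $e$ be an independent uniform pair. Form $S_e$ by replacing the two examples indexed by $e$ with independent copies. Let $w^e_t$ be the iterates on $S_e$ with the same draws. Then*
$$\mathrm{Stab}(T)=\mathbb E\|w_T-w_T^e\|.$$

For an evaluation loss $\tilde f$, possibly different from $f$, let $\mathrm{Gen}_{\tilde f}(T)$ be the expected difference between its population and empirical risks at $w_T$. Since $w_T^e$ does not use $z_e$,
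$$\mathrm{Gen}_{\tilde f}(T)=\mathbb E[\tilde f(w_T^e;z_e)-\tilde f(w_T;z_e)].\tag{1}$$
In particular, $|\mathrm{Gen}_{\tilde f}(T)|\le L\,\mathrm{Stab}(T)$ if $\tilde f$ is $L$-Lipschitz in $w$.

### 3.3 ASSUMPTIONS

**Assumption 3.3** (Smoothness). *Each $\nabla f(\cdot;z,z')$ is $\beta$-Lipschitz.*

**Assumption 3.4** (Heavy tails). *For some $p\in(1,2]$, $\|\nabla f(w_1;z,z')\|_p\le\sigma$.*

This condition concerns only the initial point. The analysis in LG uses nonnegative losses, for which it holds with $p=2$ and $\sigma^2=2\beta F(w_1)$.

**Assumption 3.5** (PL condition). *For some $\mu\in(0,\beta)$ and almost every $S$, $\|\nabla F_S(w)\|^2\ge2\mu(F_S(w)-\inf F_S)$ for all $w$.*

We put
$$a=c\mu/\beta,\qquad q=1-1/p,\qquad \alpha=\min\{a,q\},\qquad \bar a=\min\{a,1/2\}.$$
The upper bounds under the PL condition assume $a\notin\{q,1/2,1\}$. At these three values one can decrease $\mu$ slightly, which changes the exponents by an arbitrarily small amount.

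## 4 MAIN RESULTS

Section 4.1 treats general non-convex losses. Sections 4.2 and 4.3 contain the main upper bounds, and Section 4.4 shows that they are sharp. Table 1 compares the results. Proofs are in Appendix A.

Table 1: Stability of non-convex pairwise SGD with $b=1$. The first row concerns uniform stability and the others on-average model stability. The exponent $\gamma_2>0$ is defined in Section 4.2.

| Reference | Gradient condition | PL | Bound |
|---|---|---|---|
| Shen et al. (2019) | bounded | × | $T^{c/(1+c)}/n$ |
| LG (Thm. 4.4), $c=1/2$ | sub-Weibull noise | × | $T^{1/2}(\log T)^{3/2}/n$ |
| Theorem 4.1, $c=1/2$ | $p$-th moment | × | $T^{1/3}/n$ |
| LG (Thm. 4.6), $c=1/4$ | sub-Weibull noise | √ | $T^{1/4}(\log T)^{3/2}/n$ |
| Theorem 4.2, $c=1/4$ | $p$-th moment | √ | $\min\{T^{(1-\alpha)/5}/n,\ n^{-\gamma_2}\}$ |

### 4.1 GENERAL NON-CONVEX PAIRWISE SGD

**Theorem 4.1.** *Let Assumption 3.3 hold and $p\in(1,2]$. Suppose that $\sqrt{\beta(F_S(w_1)-\inf F_S)}$ and all the vectors $\nabla f(w_t;z_{e_{t,1}})-\nabla F_S(w_t)$ have $L^p$ norm at most $\sigma$. Then*
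$$\mathrm{Stab}(T)\lesssim\frac{\sigma}{\beta n}\min\{T^c,(bT)^{c/(1+c)}\}.$$

For $b=1$ the exponent is that of Hardt et al. (2016). Here it holds without bounded losses, bounded gradients or finite variance. The hypotheses of Theorem 4.4 in LG imply ours with $p=2$.

### 4.2 NON-CONVEX PAIRWISE SGD WITH PL CONDITION

Define
$$\gamma_1=\frac{\bar a+c\alpha}{\bar a+c},\qquad \gamma_2=\max\left\{\frac{\alpha(1+c)}{\alpha+c},\ \frac{\bar a+c(2\alpha-\bar a)}{\bar a+c}\right\}.$$

**Theorem 4.2.** *Let $b=1$. Under Assumptions 3.3–3.5, for every $T$,*
$$\mathrm{Stab}(T)\lesssim\frac\sigma\beta\min\left\{\frac1n\Big(T^{1-\bar a}\min\{T,n^2\}^{\bar a-\alpha}\Big)^{\frac c{1+c}},\ n^{-\gamma_2}\right\}.$$
*If the loss is pointwise, meaning that it does not depend on $z'$, then $\sup_T\mathrm{Stab}(T)\lesssim(\sigma/\beta)\,n^{-\gamma_1}$.*

The first entry is at most $T^{c(1-\alpha)/(1+c)}/n$. Its exponent is smaller than the exponent $c$ of LG and the exponent $c/(1+c)$ obtained by Lei et al. (2021) under the PL condition. The second entry shows that SGD remains stable however long it runs, without uniqueness of the minimizer.

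The critical tail index is $p_*=1/(1-\bar a)$. For $p\ge p_*$ we have $\alpha=\bar a$, so the rate does not depend on $p$ and $\gamma_1=\gamma_2$. For $p<p_*$ we have $\alpha<\bar a$, and $\gamma_2<\gamma_1$.

**Theorem 4.3.** *Let $b=1$. Under Assumptions 3.3–3.5, for every $T$,*
$$\|\nabla F(w_T)\|_p\lesssim\sigma(T^{-\alpha}+n^{-\alpha}).$$
*If $p=2$, then also $\mathbb EF(w_T)-\inf F\lesssim(\sigma^2/\beta)(T^{-2\alpha}+n^{-2\alpha})$.*

For $a>q$ and any $T\ge n$, the first bound is $n^{-(p-1)/p}$, the optimal rate for estimating a mean from a $p$-th moment (Devroye et al., 2016). For $p=2$ and $a>1/2$, the excess risk is $\mathcal O(1/T+1/n)$. This agrees with the pointwise rate of Lei & Ying (2021), whereas LG states $\tilde{\mathcal O}(n^{-3/4})$ at $T\asymp n$.

The larger step size is needed. For $f=\frac\mu2(w-1)^2$, $w_1=0$ and $a<1$, the excess risk equals $\frac\mu2\prod_{t<T}(1-a/t)^2$, which has order $T^{-2a}$. Hence the optimization rate $1/T$ stated in Theorem 4.8 of LG fails for its step sizes, which have $a\le1/4$.

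### 4.3 NON-CONVEX MINIBATCH SGD

For real $m,t\ge1$, let
$$\rho(m)=\frac{\min\{m,n^2\}^{1/p-1/2}}{\sqrt m},\qquad r(t)=\max\Big\{t^{-a},\ \max_{1\le u\le t}(u/t)^a\rho(bu)\Big\}.$$
Here $\rho(m)$ is the size of an average of $m$ noise vectors, and $r(t)$ will bound the displacement after time $t$. Put
$$\mathcal R(T)=\max_{1\le s\le T}\ \min\left\{\frac{s^c}n,\ \frac{(bs\,r(s))^{c/(1+c)}}n,\ r(s)\right\}.$$

**Theorem 4.4.** *Under Assumptions 3.3–3.5, $\mathrm{Stab}(T)\lesssim(\sigma/\beta)\mathcal R(T)$ for all $T$ and $1\le b\le n$. For pointwise losses, $n^2$ can be replaced by $n$ in the definition of $\rho$.*

Theorem 4.9 of LG requires $c$ to be at most of order $b/n^2$. Here $c$ is a fixed constant unrelated to the batch size.

**Corollary 4.5.** *Under Assumptions 3.3–3.5, $|\mathrm{Gen}_{\tilde f}(T)|\lesssim L(\sigma/\beta)\mathcal R(T)$ for every $L$-Lipschitz $\tilde f$. If $p=2$, the training loss satisfies $|\mathrm{Gen}_f(T)|\lesssim(\sigma^2/\beta)\mathcal R(T)$ without a Lipschitz condition.*

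The second bound removes the additive term $\mathbb EF_S(w_T)$ in Corollary 4.7 of LG, which need not vanish as $n$ grows.

### 4.4 LOWER BOUNDS

**Theorem 4.6.** *Fix $c,\beta,\mu,\sigma,p$ and $\varepsilon>0$. For all sufficiently large $n$, all $1\le b\le n$ and all $T\ge2$, there are a problem satisfying Assumptions 3.3–3.5 and a $1$-Lipschitz evaluation loss $\tilde f$ such that*
$$\mathrm{Stab}(T)\ge\mathrm{Gen}_{\tilde f}(T)\ge n^{-\varepsilon}(\sigma/\beta)\mathcal R(T).$$
*If $a\le q$, the training loss can be taken nonnegative with bounded gradient noise.*

Thus the pairwise exponents in Theorems 4.2 and 4.4 are exact. By the last sentence, the result for $p=2$ is already sharp within the sub-Weibull setting of LG.

For example, take $b=1$, $c=1/4$ and $a=1/5$. For every $p>5/4$, the worst-case value of $\sup_T\mathrm{Stab}(T)$ is $n^{-5/9+o(1)}$. For $p=10/9$ it is $n^{-4/9+o(1)}$, while every pointwise problem with the same parameters has stability $\mathcal O(n^{-1/2})$.

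## 5 CONCLUSIONS

We determined, within a factor $n^\varepsilon$, how the model stability of gradient-dominated pairwise SGD depends on the iteration number, the batch size and the tail index. The lower bound uses a non-symmetric loss in very high dimension. It concerns stability and Lipschitz evaluation losses, and we do not claim that the training-loss bound in Corollary 4.5 is sharp. Matching results for symmetric losses, for fixed dimension, and in high probability are natural next questions.

# A PROOFS OF MAIN RESULTS

Replacing $f(w)$ by $\beta\sigma^{-2}f(\sigma w/\beta)$, we assume $\beta=\sigma=1$, so that $\eta_t=c/t$ and $\mu=a/c$. Write $\phi=F_S-\inf F_S$ and $\xi_t=g_t-\nabla F_S(w_t)$. Let $I$ denote the infinite sequence of draws.

## A.1 LEMMAS

**Lemma A.1.** *Let $\phi\ge0$ be any $1$-smooth function. Put $V=\phi^{p/2}$ and $\nabla V=\frac p2\phi^{p/2-1}\nabla\phi$, read as $0$ where $\phi=0$. Then $\|\nabla\phi\|^2\le2\phi$ and*
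$$V(w+x)\le V(w)+\langle\nabla V(w),x\rangle+5\|x\|^p.$$
*Consequently, martingale differences satisfy the inequality of von Bahr & Esseen (1965) in the form $\mathbb E\|\sum X_k\|^p\le10\sum\mathbb E\|X_k\|^p$.*

**Proof.** We have $0\le\phi(w+x)\le\phi(w)+\langle\nabla\phi(w),x\rangle+\|x\|^2/2$. Taking $x=-\nabla\phi(w)$ gives the first claim.

If $0<\|x\|^2\le\phi(w)$, concavity of $u\mapsto u^{p/2}$ gives the second claim with remainder at most $\phi(w)^{p/2-1}\|x\|^2\le\|x\|^p$. If $\|x\|^2>\phi(w)$, then $V(w+x)\le3\|x\|^p$ and $|\langle\nabla V(w),x\rangle|\le2\|x\|^p$. For the last claim, take $\phi=\|\cdot\|^2/2$ and iterate. □

Write $V_t=\mathbb E\phi(w_t)^{p/2}$. Lemma A.1 with $x=-\eta_tg_t$ gives
$$V_{t+1}\le(1+Ct^{-p})V_t-\frac{pc}{2t}\mathbb E\big[\phi(w_t)^{p/2-1}\|\nabla\phi(w_t)\|^2\big]+Ct^{-p}\|\xi_t\|_p^p,\tag{2}$$
where $C$ depends on $c$ and $p$. Its last claim gives
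$$\Big\|w_T-w_s+\sum_{k=s}^{T-1}\eta_k\nabla\phi(w_k)\Big\|_p^p\lesssim\sum_{k=s}^{T-1}k^{-p}\|\xi_k\|_p^p.\tag{3}$$

**Lemma A.2.** *Let Assumptions 3.3 and 3.5 hold, and let $p\in(1,2]$ be any exponent with $q\ne a$. Condition on $S$ and $w_u$, and put*
$$D=\sqrt{\phi(w_u)},\qquad \Gamma=D+\Big(\frac1{n(n-1)}\sum_e\|\nabla f(w_u;z_e)\|^p\Big)^{1/p}.$$
*For $u\le s\le T$, the conditional norms satisfy*
$$\|\sqrt{\phi(w_s)}\|_p+\|w_T-w_s\|_p\lesssim D(u/s)^a+\Gamma(bu)^{-q}(u/s)^{\alpha}.$$

**Proof.** Let $\Gamma_t=\Gamma+\max_{u\le k\le t}\|w_k-w_u\|_p$. Smoothness and Lemma A.1 give $\|\xi_t\|_p\lesssim b^{-q}\Gamma_t$. By the PL condition, (2) implies
$$V_{t+1}\le\exp(-pa/t+Ct^{-p})V_t+C't^{-p}b^{-pq}\Gamma_t^p.$$
Since $p=1+pq$ and $a\ne q$, we have $\sum_{k=u}^{s-1}k^{-p}(k/s)^{pa}\lesssim u^{-pq}(u/s)^{p\alpha}$. Iterating the recursion therefore gives
$$V_s^{1/p}\lesssim D(u/s)^a+\Gamma_s(bu)^{-q}(u/s)^\alpha\le2\Gamma_s(u/s)^\alpha.\tag{4}$$
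Use (3) with $s=u$, the bound $\|\nabla\phi(w_k)\|_p\le\sqrt2V_k^{1/p}$ and Jensen's inequality. This yields
$$\Gamma_T^p\lesssim\Gamma^p+\sum_{k=u}^{T-1}\big(k^{-1}(u/k)^\alpha+k^{-p}\big)\Gamma_k^p.$$
The weights have sum $\lesssim1$, uniformly in $u$. Gronwall's inequality gives $\Gamma_T\lesssim\Gamma$ for all $T$. Substituting this into (4) and then (3) proves the lemma. □

**Lemma A.3.** *Under Assumptions 3.3–3.5, for $s\le T$,*
$$\|\sqrt{\phi(w_s)}\|_p+\|w_T-w_s\|_p\lesssim s^{-a}+b^{-q}s^{-\alpha},\tag{5}$$
*and $\mathbb E\|w_T-w_s\|\lesssim r(s)$. For pointwise losses, $n^2$ can be replaced by $n$ in $\rho$.*

**Proof.** Apply Lemma A.2 with $u=1$. The PL condition gives $D\le\|\nabla F_S(w_1)\|/\sqrt{2\mu}$, so $\|\Gamma\|_p\lesssim1$ and (5) follows. Its right side is $\lesssim r(s)$ when $s\le u_*=\lceil n^2/b\rceil$.

For $s>u_*$, apply Lemma A.2 from time $u_*$ with exponent $2$. By (5), $\mathbb ED\lesssim r(u_*)$. Put $G_e=\|\nabla f(w_1;z_e)\|$ and $N=n(n-1)$. Then
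$$\mathbb E\Big(\frac1N\sum_eG_e^2\Big)^{1/2}\le N^{-1/2}\,\mathbb E\Big(\sum_eG_e^p\Big)^{1/p}\le N^{1/p-1/2}.$$
Smoothness and (5) give $\mathbb E\Gamma\lesssim n^{2/p-1}$. Hence
$$\mathbb E\|w_T-w_s\|\lesssim r(u_*)(u_*/s)^a+\rho(bu_*)(u_*/s)^{\bar a}.$$
The first term is at most $r(s)$ because $t^ar(t)$ is nondecreasing. The second is at most $r(s)$ by definition if $a<1/2$, and it equals $\rho(bs)\le r(s)$ if $a>1/2$.

For a pointwise loss the average over $e$ is an average of $n$ terms. The same argument then applies with $N=n$ and $u_*=\lceil n/b\rceil$. □

Let $\tau$ be the first step whose batch contains an index of the replaced pair $e$. Let $\mathcal T=\{1,2,4,\dots,t_*\}$, where $t_*$ is the least power of two with $bt_*\ge n$. The events
$$E_t=\{t\le\tau<2t\}\quad(t\in\mathcal T,\ t<t_*),\qquad E_{t_*}=\{\tau\ge t_*\}$$
form a partition. On $E_t$, the pair $e$ meets a set of at most $4bt$ indices determined by $I$. Therefore, for every $Y=Y(S,I)\ge0$,
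$$\mathbb E[1_{E_t}Y]\le\frac{8bt}n\,\mathbb EY.\tag{6}$$
The same holds for $Y(S_e,I)$, since $(S_e,I,e)$ and $(S,I,e)$ have the same law. Write $\delta_t=\|w_t-w_t^e\|$.

**Lemma A.4.** *Let Assumption 3.3 hold, $t\in\mathcal T$ and $1\le s\le T$.*

*(a) If $\sup_k\mathbb E\|\nabla f(w_k;z_{e_{k,1}})\|\lesssim1$, then*
$$\mathbb E[1_{E_t}\delta_T]\lesssim\frac{(s/t)^c}n+\frac{bt}n\,\mathbb E\|w_T-w_s\|.$$

*(b) If these gradients have $L^2$ norm $\lesssim1$, then*
$$\|1_{E_t}\delta_T\|_2\lesssim\sqrt{\frac{bt}n}\left(\frac{(s/t)^c}{bt}+\|w_T-w_s\|_2\right).$$

**Proof.** We have $\delta_T\le\delta_s+\|w_T-w_s\|+\|w_T^e-w_s^e\|$, and (6) handles the last two terms.

For a draw at step $k$ that meets $e$, add the norms of the two gradients computed in the two runs. Assign $0$ to all other draws, and let $B_k$ be the average of these $b$ numbers. Smoothness gives $\delta_{k+1}\le(1+c/k)\delta_k+cB_k/k$. On $E_t$ the runs agree up to time $t$, so
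$$1_{E_t}\delta_s\le\sum_{k=t}^{s-1}\frac ck(s/k)^cB_k.$$
A uniform pair meets a given pair with probability at most $4/n$. Averaging over $e$ as in (6) gives $\mathbb EB_k\lesssim1/n$, which proves (a).

For (b), condition on $S,S_e,e$ and the draws before step $k$. The $b$ terms of $B_k$ are then i.i.d., and each is nonzero with probability at most $4/n$. Their unconditional second moments are $\lesssim1/n$. By Cauchy–Schwarz, the conditional mean of $B_k$ has $L^2$ norm $\lesssim1/n$. The centered parts are martingale differences with $L^2$ norm $\lesssim(bn)^{-1/2}$. Thus
$$\|1_{E_t}\delta_s\|_2\lesssim(s/t)^c\big(n^{-1}+(nbt)^{-1/2}\big),$$
and (b) follows from $bt\le2n$. □

## A.2 PROOF OF THEOREM 4.1

Since $\sum t^{-p}<\infty$, inequality (2) gives $V_t\lesssim1$ and
$$\sum_t\eta_t\,\mathbb E\big[\phi(w_t)^{p/2-1}\|\nabla\phi(w_t)\|^2\big]\lesssim1.$$
As $0\le1-p/2\le p/2$, we also have $\mathbb E\phi(w_t)^{1-p/2}\lesssim1$. Cauchy–Schwarz gives $\sum_t\eta_t(\mathbb E\|\nabla\phi(w_t)\|)^2\lesssim1$. A second application, together with (3), yields
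$$\mathbb E\|w_T-w_s\|\lesssim\sqrt{1+\log(T/s)}.$$

The hypothesis of Lemma A.4(a) holds. Put $\bar t=(T^c/b)^{1/(1+c)}$. For $t\ge\bar t$ take $s=T$. These events contribute $\lesssim(T/\max\{1,\bar t\})^c/n$ in total, which is the claimed bound.

For $t<\bar t$ take $s=\lceil(bt^{1+c})^{1/c}\rceil\le T$. These events exist only if $\bar t>1$, and they contribute
$$\lesssim\sum_{t\in\mathcal T,\,t<\bar t}\frac{bt}n\sqrt{1+\log(\bar t/t)}\lesssim\frac{b\bar t}n=\frac{(T/\bar t)^c}n.\qquad\square$$

## A.3 PROOF OF THEOREMS 4.2 AND 4.4

**Proof of Theorem 4.4.** The inner maximum defining $r(t)$ is attained at $u=1$ if $a\le q$, at $u=\min\{t,n^2/b\}$ if $q<a<1/2$, and at $u=t$ otherwise. Hence $r$ is continuous and decreasing, with $r(1)=1$. It consists of a bounded number of power functions with exponents in $\{-a,-q,-1/2\}$.

For real $t\ge1$, define $s_t\ge1$ by $(s_t/t)^c=bt\,r(s_t)$, and put
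$$A(t)=\frac1n\Big(\frac{\min\{s_t,T\}}t\Big)^c.$$
By (5) and smoothness, Lemma A.4(a) applies. Taking $s=\min\{\lceil s_t\rceil,T\}$ and using Lemma A.3, we obtain $\mathbb E[1_{E_t}\delta_T]\lesssim A(t)$.

Where $r$ has exponent $-x$, the ratio $s_t/t$ has exponent $(1-x)/(c+x)\ne0$. So $A$ consists of a bounded number of nonconstant power functions, and geometric summation gives
$$\mathrm{Stab}(T)\lesssim\sum_{t\in\mathcal T}A(t)\lesssim\max_{1\le t\le n/b}A(t).$$
Finally,
$$\max_{1\le t\le n/b}A(t)=\max_{1\le s\le T}\ \max_{1\le t\le n/b}\ \frac1n\min\{(s/t)^c,\ bt\,r(s)\}=\mathcal R(T).\tag{7}$$
For the last equality, the maximum over $t$ is the least of three numbers: the decreasing term at $t=1$, the value at the crossing, and the increasing term at $t=n/b$. The pointwise case is identical. □

**Proof of Theorem 4.2.** For $b=1$ we have $r(s)=\min\{s^{-\alpha},N^{\bar a-\alpha}s^{-\bar a}\}$, where $N=n^2$, or $N=n$ in the pointwise case. The middle entry in $\mathcal R$ increases with $s$, which gives the first bound.

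That entry meets the decreasing entry $r(s)$ where $r(s)=s^c/n^{1+c}$, and $\mathcal R(T)$ is at most the common value. A function $Ms^{-x}$ meets $s^c/n^{1+c}$ at height $M^{c/(c+x)}n^{-x(1+c)/(c+x)}$. Applying this to both branches with $N=n^2$ gives $n^{-\gamma_2}$. The second branch with $N=n$ gives $n^{-\gamma_1}$. □

## A.4 PROOF OF THEOREM 4.3 AND COROLLARY 4.5

**Proof of Theorem 4.3.** Given $I$, let $\mathcal P_t$ be the set of pairs $e$ for which $E_t$ holds, and put
$$\Delta_t(w)=\frac1{n(n-1)}\sum_{e\in\mathcal P_t}\big(\nabla F(w)-\nabla f(w;z_e)\big).$$
Then $\sum_t\Delta_t=\nabla F-\nabla F_S$, and $\Delta_t$ is $(16t/n)$-Lipschitz. Let $t'=\min\{t,T\}$. Given $I$, the point $w_{t'}$ is independent of the examples occurring in $\mathcal P_t$.

In the spirit of Hoeffding (1963), split $\mathcal P_t$ into families of disjoint pairs. Each pair overlaps fewer than $4n$ others, so greedy colouring gives at most $4n$ families. Each family has at most $4t$ pairs, since all its pairs meet one set of at most $4t$ indices. Within a family the summands at $w_{t'}$ are conditionally independent and centered. Lemma A.1, smoothness and (5) give $\|\Delta_t(w_{t'})\|_p\lesssim t^{1/p}/n$. Therefore
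$$\|\nabla F(w_T)-\nabla F_S(w_T)\|_p\lesssim\sum_{t\in\mathcal T}\frac{t^{1/p}+t^{1-\alpha}}n\lesssim n^{-\alpha}.$$
Also $\|\nabla F_S(w_T)\|_p\lesssim T^{-\alpha}$ by (5). This proves the first claim.

Let $p=2$. For fixed $w$, the inequality $\mathbb E\inf F_S\le\inf F$ and the PL condition give
$$F(w)-\inf F\le\frac{\mathbb E\|\nabla F_S(w)\|^2}{2\mu}\lesssim\|\nabla F(w)\|^2+\frac{(1+\|w-w_1\|)^2}n,$$
where the variance bound uses independence of disjoint pairs. Evaluate the outer inequality at $w_T$, take expectations, and use (5). □

**Proof of Corollary 4.5.** The first claim follows from (1). Let $p=2$, so that (5) gives $\|w_T-w_s\|_2\lesssim r(s)$ for all $s$. Put $d_t=nA(t)/(bt)\le r(s_t)\le1$. Lemma A.4(b) gives $\|1_{E_t}\delta_T\|_2\lesssim\sqrt{bt/n}\,d_t$. By smoothness,
$$|f(w_T^e;z_e)-f(w_T;z_e)|\le\big(\|\nabla f(w_1;z_e)\|+\|w_T-w_1\|\big)\delta_T+\delta_T^2/2.$$
The bracket multiplied by $1_{E_t}$ has $L^2$ norm $\lesssim\sqrt{bt/n}$, by (6) and the independence of $z_e$ and $E_t$. Hence (1) and Cauchy–Schwarz give
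$$|\mathrm{Gen}_f(T)|\lesssim\sum_{t\in\mathcal T}\frac{bt}n(d_t+d_t^2)\lesssim\mathcal R(T).\qquad\square$$

## A.5 PROOF OF THEOREM 4.6

The parameter will have three blocks, $w=(x,v,y)$. The block $v$ records the early draws. A code of this record is written into $y$ and then amplified. The PL condition permits this amplification as long as $\|y\|$ is small compared with $\|x\|$, and the heavy-tailed noise keeps $\|x\|$ large. Storing the sample in a high-dimensional parameter goes back to lower bounds such as Feldman (2016) and Amir et al. (2021). The code is the tensor-product feature map used by Stoudenmire & Schwab (2016).

It suffices to prove the bound with a factor $n^{-\mathcal O(\varepsilon)}$, where the implied constant depends only on $c$. Take $\varepsilon<1/2$ small enough that $a'=a+\varepsilon$ is less than $c$ and is not an integer. Put
$$\lambda=a'/c,\qquad \nu=1-\varepsilon/c,\qquad \kappa=n^{-(6+1/c)\varepsilon}.$$
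From now on, $\lesssim$ may also depend on $\varepsilon$, while $C$ denotes absolute constants.

**Step 1: time scales.** Let $\bar t$ maximize $A$ in (7). Set
$$s=\lfloor\min\{s_{\bar t},T\}\rfloor,\qquad t_0=\lceil\max\{\bar t,\ n^\varepsilon/b,\ 4c\}\rceil,\qquad h=\frac{c\kappa}{bt_0}.$$
Since $s^c\le b\bar t^{1+c}r(s)$ and $\bar t\le n/b$, we have
$$n^\varepsilon\le bt_0\lesssim n,\qquad s\le n^{1+1/c},\qquad h(s/t_0)^c\le c\kappa\,r(s),\qquad \mathcal R(T)\lesssim n^{c\varepsilon}\frac{(s/t_0)^c}n.\tag{8}$$

**Step 2: the problem.** An example is $z=(\ell,U)$, uniform on $\{1,\dots,n^2\}\times(0,1]$. We call $\ell$ its label. Let $\mathcal K$ be the set of unordered pairs of distinct labels, and take
$$x\in\mathbb R^{\{0\}\cup\mathcal K},\qquad v\in\mathbb R^{\mathcal K},\qquad y\in\bigotimes_{k\in\mathcal K}\mathbb R^2.$$
Initially coordinate $0$ of $x$ equals $1$, and all other coordinates of $w$ vanish. Fix smooth functions as follows.

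- $\chi$ takes values in $[0,1]$, vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$.
- $\psi\ge0$ is even, is supported in $\{1/16\le|u|\le1/3\}$ and equals $1$ on $[1/8,1/4]$.
- $\vartheta$ is even, vanishes on $[0,1/2]$ and equals $\pi/2$ on $[1,\infty)$.
- $\zeta(u)=u$ on $[0,1]$, $\zeta$ is eventually constant, $0\le\zeta'\le1$, and $-1/2\le u\zeta''(u)\le0$.

Define
$$Q(v)=\bigotimes_{k\in\mathcal K}\big(\cos\vartheta(v_k),\sin\vartheta(v_k)\big),\qquad H(x,y)=\|x\|^2\,\zeta\Big(\frac{\|y\|^2}{2\|x\|^2}\Big),\qquad H(0,y)=0,$$
$$\Psi(w)=\chi(\|x\|^2)\ \chi\Big(\sum_k\psi(v_k)\Big)\ \big(1-\chi(\|y\|^2)\big)\ \langle y,Q(v)\rangle,$$
$$\Phi(w)=\frac\lambda2\|x\|^2-\nu H(\omega x,y)-\omega h^2\Psi(w/h).$$
Here $\omega>0$ is a small constant depending only on $a,c,\varepsilon$. For $k=\{\ell,\ell'\}$, the loss is
$$f(w;z,z')=1+\Phi(w)-\operatorname{sgn}(\ell-\ell')\big(G(z,z')\,x_k+\kappa\sin v_k\big),$$
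with the last term omitted if $\ell=\ell'$. If $a>q$, set $G=\{U+U'\}^{-(1/p-\varepsilon)}$, where the fractional part is taken in $(0,1]$. If $a\le q$, set $G=0$. The last term is antisymmetric, so $F_S=F=1+\Phi$ for every $S$.

**Step 3: the assumptions.** Regard $Q$ first as a function of its angles. The vectors $Q$, $\partial_kQ$ and $\partial_k\partial_{k'}Q$ for $k<k'$ are orthonormal, and $\partial_k^2Q=-Q$. Its first and second derivatives in a unit direction thus have norms $1$ and at most $\sqrt3$. By the chain rule, the first two derivatives of $v\mapsto Q(v)$ are bounded by $C$.

Nonnegativity of $\psi$ gives $\sum_k\psi'(v_k)^2\le C\sum_k\psi(v_k)$. This is at most $C$ wherever $\chi'$ or $\chi''$ is nonzero at $\sum_k\psi(v_k)$. It follows that $\Psi$, its gradient and its Hessian are bounded by $C$, independently of the dimension. They vanish when $\|x\|^2\le1/2$.

With $u=\|y\|^2/(2\|x\|^2)$, we have
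$$\nabla_xH=2(\zeta(u)-u\zeta'(u))x,\qquad \nabla_yH=\zeta'(u)y.$$
Hence $|H|\le C\|x\|^2$, $\|\nabla H\|\le C\|x\|$ and, for $x\ne0$, $\|\nabla^2H\|\le C$. The eigenvalues of $\nabla_y^2H$ are $\zeta'$ and $\zeta'+2u\zeta''$, which lie in $[-1,1]$. Therefore $\Phi$ is $C^1$ and
$$\Big|\Phi-\frac\lambda2\|x\|^2\Big|\le C\omega\|x\|^2,\qquad \|\nabla\Phi-(\lambda x,0,0)\|\le C\omega\|x\|,\qquad \|\nabla^2\Phi\|\le\max\{\lambda,\nu\}+C\omega,$$
the last for $x\neq0$. Since $\mu<\lambda<1$ and $\nu<1$, for small $\omega$ and large $n$ the loss is $1$-smooth, $\inf\Phi=0$, and $\|\nabla\Phi\|^2\ge2\mu\Phi$.

Also $\mathbb EG^p\le1/(p\varepsilon)$. So Assumption 3.4 holds after a rescaling that changes our bounds by a constant factor. If $G=0$, the loss is nonnegative and its gradient noise is bounded by $\kappa$.

**Step 4: the evaluation loss.** Let $P_\ell$ project $y$ onto the span of the standard basis tensors in which some factor $k\ni\ell$ equals $(0,1)$. Put $\tilde f(w;z,z')=-\|P_\ell y\|$.

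Suppose that $\ell$ does not occur in $S$. Since $\psi'(0)=\vartheta'(0)=0$, we have $v_k=0$ at all times for every $k\ni\ell$. The gradient in $y$ lies in the span of $y$ and $Q(v/h)$, so $P_\ell y_t=0$ at all times. Writing $\ell_i$ for the label of $z_i$, we obtain
$$\mathrm{Gen}_{\tilde f}(T)\ge\Big(\frac1n-\frac1{n^2}\Big)\,\mathbb E\sum_{i=1}^n\|P_{\ell_i}y_T\|.\tag{9}$$

Let $K=\lceil6\exp(1/(c\omega))\rceil$. If $s\le Kt_0$, then by (8) a lower bound of order $\kappa/n$ suffices. In that case replace $\Phi$ by $\frac\lambda2\|x\|^2$, and replace $P_\ell y$ by $(v_k)_{k\ni\ell}$. The analogue of (9) holds, and $v_t$ is a martingale given $S$. With probability $\gtrsim b/n$, the labels are distinct and index $i$ occurs exactly once in the first batch. A coordinate $k\ni\ell_i$ then has magnitude $c\kappa/b$ at time $2$. Jensen's inequality gives the required bound at time $T$. We assume $s>Kt_0$ from now on.

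**Step 5: the noise keeps $x$ large.** Let $x^\circ_t$ be the $x$-block of SGD with $\Phi$ replaced by $\frac\lambda2\|x\|^2$. We claim that, given distinct labels, with probability $1-o(1)$,
$$\|x^\circ_t\|\gtrsim n^{\varepsilon}\kappa\,r(t)\qquad\text{for all }3t_0\le t\le s.\tag{10}$$
Coordinate $0$ has magnitude $\prod_{j<t}|1-a'/j|\asymp t^{-a'}$. By (8), this handles the term $t^{-a}$ in $r(t)$, and so the whole case $a\le q$.

Let $a>q$. It remains to handle $(u/t)^a\rho(bu)$ for $u=t$ or $u=\min\{t,n^2/b\}$. In both cases $u\ge3t_0$ for large $n$. Choose the window of steps $[2^j,2^{j+1})$ with $2^{j+1}\le u<2^{j+2}$. It contains $m=b2^j\asymp bu$ draws. Put $M=\binom n2$ and $\bar m=\min\{m,M\}\gtrsim n^\varepsilon$.

Call an unordered index pair $\{i,i'\}$ *useful* if $\{U_i+U_{i'}\}\le\bar m^{\varepsilon-1}$ and it is drawn more than $m/(2M)$ times in the window. The first conditions are pairwise independent, and independent of the draws. The second conditions are negatively correlated, as they are upper-tail events for multinomial counts. Each of them has probability at least $\bar m/(8M)$ by the Paley–Zygmund inequality.

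The number of useful pairs thus has mean at least $\bar m^\varepsilon/8$ and variance at most its mean. There are $\mathcal O(\log n)$ windows. By Chebyshev's inequality, with probability $1-o(1)$ each has $\gtrsim n^{\varepsilon^2}$ useful pairs.

Now condition on $S$ and on the unordered draws. Their orientations are independent fair signs, so the coordinates $k\in\mathcal K$ of $x^\circ_t$ are independent Rademacher sums. A draw in the window has coefficient $\asymp G\,m^{-1}(u/t)^{a'}$. A useful pair has $G\ge\bar m^{1/p-2\varepsilon}$ and at least $m/(2\bar m)$ draws. Its coordinate therefore has standard deviation
$$\gtrsim(u/t)^{a'}\,\bar m^{-2\varepsilon}\rho(bu)\gtrsim n^{-(5+1/c)\varepsilon}(u/t)^a\rho(bu).$$
The fourth moment of a Rademacher sum is at most three times its squared variance. By Paley–Zygmund, its square is at least half its variance with probability at least $1/12$. So (10) fails at a given $t$ with probability at most $\exp(-\Omega(n^{\varepsilon^2}))$. A union bound over $t\le s$ proves the claim.

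Let $\mathcal G$ be the event that

1. the labels in $S$ are distinct;
2. no unordered index pair is drawn twice during steps $1,\dots,Kt_0$;
3. the set $J$ of indices drawn in steps $1,\dots,t_0$ satisfies $|J|\gtrsim bt_0$;
4. inequality (10) holds.

The first two events are independent. The first has probability at least $1/2$. The second has probability $\prod_{j<bKt_0}(1-j/\binom n2)\gtrsim1$, because $bt_0\lesssim n$. The number of distinct first indices in steps $1,\dots,t_0$ has mean $\gtrsim bt_0$ and variance at most its mean, so the third event has probability $1-o(1)$. Hence $\mathbb P(\mathcal G)\gtrsim1$.

**Step 6: the trajectory on $\mathcal G$.** A draw at step $t\le Kt_0$ changes a zero coordinate of $v$ to $\pm ht_0/t$. Up to time $3t_0$, all nonzero coordinates of $v$ have magnitude above $h/3$, so the second factor of $\Psi(w/h)$ vanishes. Thus $y_t=0$ and $x_t=x^\circ_t$ for $t\le3t_0$.

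Let $Q_*$ be the value of $Q(v/h)$ at time $3t_0$. Every pair drawn by step $t_0$ has factor $(0,1)$ in $Q_*$, so $P_{\ell_i}Q_*=Q_*$ for all $i\in J$.

We show by induction that, for $3t_0\le t\le Kt_0$,
$$x_t=x^\circ_t,\qquad Q(v_t/h)=Q_*,\qquad y_t=hY_tQ_*,\qquad 0\le Y_t\le(t/t_0)^c-1.\tag{11}$$

*The block $x$.* By (8), (10) and (11), for large $n$,
$$h+\|y_t\|\le c\kappa\,r(s)\le\omega\|x_t\|.\tag{12}$$
So $H(\omega x,y)=\|y\|^2/2$ and $\chi(\|x/h\|^2)=1$ near $w_t$. Neither affects the update of $x$, and $x_{t+1}=x^\circ_{t+1}$.

*The block $v$.* Since $\|Q\|=1$ and $y_t$ is parallel to $Q_*$, the gradient of $\langle y,Q(v/h)\rangle$ in $v$ vanishes. Thus $\Psi$ moves only coordinates of magnitude at most $h/3$, and by at most $C\omega h$ in one step. Such coordinates never exceed $h/2$. New coordinates have magnitude at most $h/3$. All these coordinates have angle $0$, so $Q(v/h)$ is unchanged.

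*The block $y$.* Let $\Lambda(Y)=Y(1-\chi(Y^2))$, and let $\chi_t\in[0,1]$ be the second factor of $\Psi(w_t/h)$. Then
$$Y_{t+1}=Y_t+\eta_t\big(\nu Y_t+\omega\chi_t\Lambda'(Y_t)\big).$$
We have $\Lambda'=1$ on $[0,1/\sqrt2]$ and $|\Lambda'|\le C$. For small $\omega$, the bracket lies in $[0,Y_t+1]$. This completes the induction.

The bracket is at least $\omega$ when $\chi_t=1$. A coordinate written at step $5t_0$ has magnitude $h/5$ and does not move, so $\chi_t=1$ for $5t_0<t\le Kt_0$. Therefore $Y_{Kt_0}\ge c\omega\log(K/6)\ge1$.

When $\|y\|\ge h$, both $\Psi(w/h)$ and its gradient vanish. From time $Kt_0$ onward, each step therefore multiplies $y$ by a number in $[1,1+\nu\eta_t]$. Up to time $s$, the relations $x_t=x_t^\circ$ and (12) persist by the same induction, so the multiplier equals $1+(c-\varepsilon)/t$. Hence $y_T$ is a multiple of $Q_*$ and
$$\|y_T\|\ge\|y_s\|\gtrsim h(s/t_0)^{c-\varepsilon}.$$
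Restricting the nonnegative sum in (9) to $\mathcal G$ and to $i\in J$, and using (8), we conclude that
$$\mathrm{Gen}_{\tilde f}(T)\gtrsim\frac{bt_0}n\,h\,(s/t_0)^{c-\varepsilon}\gtrsim n^{-\mathcal O(\varepsilon)}\,\mathcal R(T).$$
Finally, $\mathrm{Stab}(T)\ge\mathrm{Gen}_{\tilde f}(T)$ by (1). □
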